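# Doubly exponential lifetime of the deep quench approximation near a droplet in Cahn–Hilliard systems with fractional mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the paper *“Deep quench approximation and optimal control of general Cahn–Hilliard systems with fractional operators and double obstacle potentials”*, Colli, Gilardi and Sprekels replaced the double obstacle potential by a logarithmic one with a small temperature $\alpha$ and estimated the error on bounded time intervals. We ask how long this approximation remains valid. We work in a smooth three-dimensional domain, with the Neumann Laplacian and a quadratic concave term in the free energy, an arbitrary power of a mass-conserving operator as mobility, and a control that is eventually switched off. We suppose that the double obstacle solution tends to a spherical droplet with a pure core, at distance $d_0>0$ from the boundary. For all $\theta<1$ and $d_1<d_0$ and small $\alpha$, the error in the norm of the gradient flow stays below $\alpha^\theta$ up to the time $\exp(2d_1m_\alpha)$. Here $m_\alpha$ is an explicit multiple of $\sqrt\alpha\,e^{\gamma/\alpha}$, with $\gamma>0$. If the center of the droplet is not a critical point of the distance to the boundary, this is sharp: the approximation breaks down at a time $T_\alpha$ with $\ln T_\alpha\sim2d_0m_\alpha$. We also show that, in convex domains, interior droplets cannot be local minimizers if the Laplacian in the free energy is replaced by a lower fractional power.

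## 1 Introduction

Let $\Omega$ be a smooth bounded domain in $\mathbb R^3$, with boundary $\Gamma$ and outer unit normal $\mathbf n$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H:=L^2(\Omega)$. Our subject is the system

$$\partial_ty+A^{2r}\mu=0,\qquad \tau\partial_ty+B^{2\sigma}y-y+\xi=\mu+u,\qquad y(0)=y_0, \tag{1.1}$$

posed in $\Omega\times(0,\infty)$, where

$$\xi\in\partial I_{[-1,1]}(y)\quad\text{if }\alpha=0,\qquad \xi=\alpha h'(y)\quad\text{if }\alpha>0. \tag{1.2}$$

Here $I_{[-1,1]}$ is the indicator function of $[-1,1]$, and $h(v):=(1+v)\ln(1+v)+(1-v)\ln(1-v)$ for $|v|\le1$. The case $\alpha=0$ is the double obstacle system, and the case $\alpha>0$ is its deep quench approximation. In the notation of [13], we have taken $c_1=1/2$ and $\varphi(\alpha)=\alpha$, which amounts to a choice of units and of the parameter. Our standing assumptions are the following.

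**(A1)** $A$ is an unbounded, selfadjoint, monotone operator in $H$ with compact resolvent. Its eigenvalues satisfy $0=\lambda_1<\lambda_2\le\dots$, and the first of its orthonormal eigenfunctions $e_j$ is constant. Moreover, $r>0$ and $\tau\ge0$.

**(A2)** $B=-\Delta$ with zero Neumann condition, and $\sigma=1/2$.

**(A3)** $y_0\in V:=H^1(\Omega)$, $|y_0|\le1$, and $|\operatorname{mean}y_0|<1$. The control $u\in H^1(0,\infty;H)$ vanishes for $t\ge T$, for some $T\ge0$.

We denote the order parameter by $y^\alpha$. Under (A2), for $\tau>0$, and with further conditions on $A$ and the data, Colli, Gilardi and Sprekels [13, Cor. 3.6] proved that

$$\|y^\alpha(t)-y^0(t)\|\le K_2\,\alpha^{1/2} \tag{1.3}$$

on bounded time intervals. The constant comes from Gronwall's lemma and grows exponentially with the length of the interval. Thus (1.3) gives no information beyond times of order $\ln(1/\alpha)$.

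Suppose now that a control has produced a stable pattern in the double obstacle model and has been switched off. For how long does $y^\alpha$ keep following $y^0$?

We answer this question when $y^0(t)$ tends to a spherical droplet with a pure core. This is a radial equilibrium that equals $1$ in a ball and $-1$ outside a larger concentric ball, whose distance from $\Gamma$ is some $d_0>0$. For $u=0$, such convergence holds for all admissible data that have the mass of a droplet and are close to it in $V$ (Corollary 5.2). The droplet determines two explicit numbers $\gamma\in(0,1/2)$ and $\mu_1\in\mathbb R$, and we put

$$m_\alpha:=\sqrt{\alpha/2}\;\exp\Big(\frac\gamma\alpha-\frac{\mu_1}2\Big). \tag{1.4}$$

Theorem 5.4 states that, for all $\theta<1$ and $d_1<d_0$ and all small $\alpha$,

$$|y^\alpha(t)-y^0(t)|_*\le\alpha^\theta\qquad\text{for }0\le t\le\exp(2d_1m_\alpha). \tag{1.5}$$

The norm $|\cdot|_*$ is equivalent to that of $H$ if $\tau>0$, and is the dual norm of $D(A^r)$ if $\tau=0$.

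Theorem 5.5 shows that this time range is optimal if the center of the droplet is not a critical point of the distance to $\Gamma$. In that case, the first time $T_\alpha$ at which the error reaches a small fixed value satisfies

$$\ln T_\alpha=(2d_0+o(1))\,m_\alpha,\qquad\text{and in particular}\qquad \alpha\ln\ln T_\alpha\to\gamma. \tag{1.6}$$

If, in addition, $\Omega$ is convex, then on this time scale the droplet comes as close to the wall as we please. Once the limit droplet is given, the law (1.6) does not depend on $A$, $r$ or $\tau$.

The mechanism is as follows. For $\alpha=0$ the droplet does not feel the boundary, and all of its translates inside $\Omega$ are equilibria. For $\alpha>0$, the potential has curvature about $m_\alpha^2$ in the ambient phase. The droplet then has a tail that decays at the rate $m_\alpha$, through which the wall attracts it. Locality of the free energy matters here: for $\sigma<1/2$ and convex $\Omega$, a suitable translation lowers the energy of an interior droplet already at $\alpha=0$ (Proposition 5.7).

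We now comment on earlier work. The analysis of the double obstacle Cahn–Hilliard equation and of the deep quench limit goes back to [5, 16]. Steady states of the obstacle model are studied in [5, 9]. For (1.1), well-posedness was proved in [12], and the $\omega$-limit sets for a fixed potential were described in [14]. The deep quench error estimates known to us concern bounded time intervals.

Exponentially slow motion is classical in another regime, where the potential is smooth and fixed and the interface width tends to zero. We refer to [2, 8, 10, 19] for one space dimension. The results closest to ours are those on the drift of bubbles by Alikakos and Fusco [4] and by Alikakos, Bronsard and Fusco [3], and the asymptotic analysis of Ward [20]. They do not apply here, since our interface has fixed width, the curvature of the potential is unbounded, and the limit problem has free boundaries. From [3, 8] we take the idea of bounding the motion by the available energy. From Otto and Reznikoff [18] we take the use of an inequality between energy gap and dissipation. The main work is to prove such an inequality uniformly down to $\alpha=0$, and to bound the attraction by the wall from both sides. To our knowledge, neither the time range in (1.5) nor the law (1.6) has been obtained before.

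Section 2 introduces the droplets and some tools. In Section 3 we construct their counterparts for $\alpha>0$, and in Section 4 we estimate the force that the boundary exerts on them. Section 5 contains the results on the evolution.

We use the norm $\|v\|_V^2=\|v\|^2+\|\nabla v\|^2$. The symbol $B_s(z)$ denotes an open ball, and $B_s:=B_s(0)$. Constants $C$ never depend on $\alpha$ or on time.

## 2 Droplets and auxiliary results

Let $H_0$ consist of the elements of $H$ with zero mean. We set

$$|v|_*^2:=\sum_{j\ge2}(\lambda_j^{-2r}+\tau)|(v,e_j)|^2\quad(v\in H_0),\qquad Q(v,w):=(\nabla v,\nabla w)-(v,w),$$

and $Q(v):=Q(v,v)$. Since $V$ is compactly embedded in $H$, all $v\in V\cap H_0$ and $\varepsilon>0$ satisfy

$$\|v\|^2\le\varepsilon\|v\|_V^2+C_\varepsilon|v|_*^2,\qquad Q(v)\ge\tfrac12\|v\|_V^2-C_0|v|_*^2. \tag{2.1}$$

The function $h$ is Hölder continuous with every exponent less than one. By Young's inequality, it follows for $\theta\in(0,1)$, $\varepsilon>0$, $\alpha\le1$ and $|v|,|w|\le1$ that

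$$\alpha\int_\Omega|h(v)-h(w)|\le\varepsilon\|v-w\|^2+C_{\varepsilon,\theta}\,\alpha^{2\theta}. \tag{2.2}$$

For $c\in\mathbb R$ and $g\in H$, consider the elliptic problem

$$-\Delta y-y+\xi=c+g\ \text{ in }\Omega,\qquad\partial_{\mathbf n}y=0\ \text{ on }\Gamma,\qquad\xi\text{ as in (1.2)}. \tag{2.3}$$

It is classical (see [6]) that its variational solutions satisfy $y\in H^2(\Omega)$ and $\xi\in H$, and that

$$\|\xi\|^2\le(\xi,y+c+g),\qquad\|\xi\|_{L^\infty}\le\|y+c+g\|_{L^\infty}. \tag{2.4}$$

For $\alpha>0$, these bounds follow by testing with truncations of $\xi$. For $\alpha=0$, they hold because $\Delta y=0$ a.e. in $\{|y|=1\}$.

By [12, Thm. 2.6], on every bounded time interval the system (1.1)–(1.2) has a variational solution with

$$y^\alpha\in H^1(D(A^r)^*)\cap L^\infty(V),\qquad \tau\partial_ty^\alpha\in L^2(H),\qquad \mu\in L^2(D(A^r)).$$

The component $y^\alpha$ is unique, has constant mean, and is continuous with values in $H$. For a.e. $t$, it solves (2.3) with

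$$c=\operatorname{mean}\mu(t),\qquad g=u(t)-(A^{-2r}+\tau)\partial_ty^\alpha(t), \tag{2.5}$$

where $A^{-2r}$ acts on elements of zero mean. The free energy is

$$E_\alpha(y):=\int_\Omega\Big(\tfrac12|\nabla y|^2+f_\alpha(y)\Big),\qquad f_\alpha(v):=\tfrac12(1-v^2)+\alpha h(v)\quad(|v|\le1).$$

By (2.1), on functions of given mean it is convex up to a multiple of $|\cdot|_*^2$. The chain rule [7, Lemme 3.3], applied in the completion of $(H_0,|\cdot|_*)$, shows that $E_\alpha(y^\alpha)$ is locally absolutely continuous on $[T,\infty)$. Together with (2.5), it gives

$$\frac d{dt}E_\alpha(y^\alpha)=-|\partial_ty^\alpha|_*^2,\qquad\|g\|\le C|\partial_ty^\alpha|_*\qquad\text{for a.e. }t>T. \tag{2.6}$$

We now define the droplets. Fix any core radius $R_0>0$. With $\vartheta(s):=s-\arctan s$, define $R$ by $\vartheta(R)=\vartheta(R_0)+\pi$, and put

$$G:=\{R_0<|x|<R\},\qquad\mu_0:=\frac{\sqrt{1+R^2}-\sqrt{1+R_0^2}}{\sqrt{1+R^2}+\sqrt{1+R_0^2}},\qquad\gamma:=\frac{1-\mu_0}2 .$$

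Let $Y=1$ for $|x|\le R_0$, let $Y=-1$ for $|x|\ge R$, and let

$$Y(x):=(1+\mu_0)\sqrt{1+R_0^2}\;\frac{\sin(|x|-\vartheta(R_0))}{|x|}-\mu_0\qquad\text{in }G.$$

In $G$ we have $-\Delta Y-Y=\mu_0$, and the radial derivative of $Y$ equals $\sin(\vartheta(|x|)-\vartheta(R_0))$ times a smooth negative function. Hence $Y\in C^{1,1}(\mathbb R^3)$, it is strictly decreasing in $|x|$ on $G$, and

$$1-|Y(x)|\ge C^{-1}\operatorname{dist}(x,\partial G)^2\qquad\text{in }G. \tag{2.7}$$

Put $d(z):=\operatorname{dist}(z,\mathbb R^3\setminus\Omega)-R$. If $d(z)>0$, we call $Y_z:=Y(\cdot-z)$ the *droplet with center $z$*, and we write $G_z:=z+G$. It solves (2.3) with $\alpha=0$, $c=\mu_0$, $g=0$, and

$$\xi=\xi_z:=(Y_z+\mu_0)\mathbf 1_{\Omega\setminus G_z}.$$

Note that $|\xi_z|\ge2\gamma$ in $\Omega\setminus G_z$. All of these droplets have the same mean and the same energy $\Phi_0:=E_0(Y_z)$. We denote by $\mathcal K$ the set of all $y\in V$ with $|y|\le1$ that have this mean.

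**Lemma 2.1.** *If $\phi\in H_0^1(G)$ and $\int_G\phi=0$, then $Q(\phi)\ge0$, with equality only for linear combinations of the $\partial_iY$. Moreover, there is a unique radial $\zeta\in H^1_0(G)$ with $-\Delta\zeta-\zeta=1$, and $\int_G\zeta<0$.*

*Proof.* Let $L:=(R-R_0)/2$ and $\bar R:=(R+R_0)/2>L$. The definition of $R$ gives $\pi/2<L<3\pi/4$. The radial Dirichlet eigenvalues of $-\Delta-1$ in $G$ are $(j\pi/(2L))^2-1$, $j\ge1$. The first is negative and the others are positive. So $\zeta$ is unique, and one checks that

$$\zeta(x)=\frac1{|x|}\Big(\bar R\,\frac{\cos(|x|-\bar R)}{\cos L}+L\,\frac{\sin(|x|-\bar R)}{\sin L}\Big)-1 .$$

Since $\tan L<-1$ and $L>1$, we obtain

$$\frac1{8\pi}\int_G\zeta=\bar R^2(\tan L-L)+L(1-L\cot L)-\frac{L^3}3<(L-L^2)(1+L)<0 .$$

Now expand $\phi$ in spherical harmonics. Its radial part $\phi_0$ satisfies $Q(\zeta,\phi_0)=\int_G\phi_0=0$, while $Q(\zeta)=\int_G\zeta<0$. The form $Q$ cannot be nonpositive on a two-dimensional space of radial functions. Hence $Q(\phi_0)>0$ unless $\phi_0=0$.

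In degree one, the functions $\partial_iY\in H^1_0(G)$ solve $-\Delta\phi=\phi$, and their radial factor has no zero in $(R_0,R)$. They are therefore the ground states in this degree. In higher degrees the form is strictly larger, and thus positive. ∎

The second constant in (1.4) is

$$\mu_1:=\int_Gh'(Y)\,\zeta\,\Big/\int_G\zeta . \tag{2.8}$$

To fix the position of a droplet, we choose a vector field $\psi(x)=\chi(|x|)\,x$ with $0\le\chi\in C_c^\infty(R_0,R)$, normalized by $\int\psi_i\,\partial_jY=-\delta_{ij}$. With $\psi_z:=\psi(\cdot-z)$, we have $(1,\psi_z)=(Y_z,\psi_z)=0$.

We also fix a small $\delta>0$ and put $Z_\delta:=\{z:d(z)\ge\delta\}$. From now on, all constants, all smallness conditions on $\alpha$, and all limits as $\alpha\searrow0$ are uniform in $z\in Z_\delta$.

**Lemma 2.2.** *Let either $p(\phi)=|(\phi,\psi_z)|^2$, or $p(\phi)=\varepsilon|\phi|_*^2$ with a fixed $\varepsilon>0$. Then there is $\kappa\in(0,1/4]$ such that*

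$$\kappa\|\phi\|_V^2\le Q(\phi)+p(\phi)+\frac1\kappa\Big(\int_P|\phi|\Big)^2$$

*for all $z\in Z_\delta$, all $\phi\in V\cap H_0$, and all measurable $P\subset\Omega$ with $|\Omega\setminus(G_z\cup P)|\le\kappa$.*

*Proof.* Otherwise there are counterexamples $z_n,\phi_n,P_n$ for $\kappa=1/n$, with $\|\phi_n\|_V=1$. We may assume that $z_n\to z$, and that $\phi_n\to\phi$ weakly in $V$ and strongly in $H$. Since $Q(\phi_n)\ge-1$, we have $\int_{P_n}|\phi_n|\to0$. Thus $\phi$ vanishes outside $G_z$, has zero mean, and satisfies $Q(\phi)+p(\phi)\le0$. By Lemma 2.1, $\phi=0$. But then $Q(\phi_n)=1-2\|\phi_n\|^2\to1$, a contradiction. ∎

**Lemma 2.3.** *Let $0\le\alpha_n\to0$ and $z_n\to z$ in $Z_\delta$. Let $y_n\in\mathcal K$ and $\xi_n$ solve (2.3) with the data $\alpha_n,c_n,g_n$, and let $y_n\to Y_z$ in $H$. Suppose that either $g_n\to0$ in $H$, or $g_n=\ell_n\cdot\psi_{z_n}$ with $\ell_n\in\mathbb R^3$ and $(y_n,\psi_{z_n})=0$. Then*

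$$c_n\to\mu_0,\qquad g_n\to0\ \text{ and }\ \xi_n\to\xi_z\ \text{ in }H,\qquad y_n\to Y_z\ \text{ weakly in }H^2(\Omega).$$

*Proof.* Put $\phi_n:=y_n-Y_{z_n}$. In both cases, $(c_n-\mu_0+g_n,\phi_n)\to0$. Take $w\in C_c^\infty(G)$ with $|Y\pm w|\le1$, and set $w_n:=w(\cdot-z_n)$. We test the difference of the equations for $y_n$ and $Y_{z_n}$ by $\phi_n-w_n$. As $h$ is convex and bounded, we have

$$(\xi_n,\phi_n-w_n)\ge-C\alpha_n,\qquad(\xi_{z_n},\phi_n-w_n)\le0,\qquad Q(\phi_n,\phi_n-w_n)\ge-C\|\phi_n\| .$$

Hence $\limsup_n(c_n-\mu_0+g_n,w_n)\le0$. Changing the sign and the size of $w$, we see that this expression tends to zero for every $w\in C_c^\infty(G)$. A radial $w$ yields $c_n\to\mu_0$. In the second case, $w=\psi_i$ yields $\ell_n\to0$.

By (2.4), $\xi_n$ is bounded in $H$, so $y_n$ is bounded in $H^2(\Omega)$. The weak limits are $\xi_z$ and $Y_z$. Finally, (2.4) gives $\limsup_n\|\xi_n\|^2\le(\xi_z,Y_z+\mu_0)=\|\xi_z\|^2$, so $\xi_n$ converges strongly. ∎

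## 3 Deep quench approximation of the droplets

For $\alpha>0$, a droplet in general has to be held in place by a constraint. Let $\kappa$ correspond to the first choice of $p$ in Lemma 2.2, and define

$$\rho:=\frac{\gamma\kappa}{8|\Omega|^{1/2}},\qquad\mathcal S_z:=\{y\in\mathcal K:\ (y,\psi_z)=0,\ \|y-Y_z\|\le\rho\}.$$

By the direct method, $E_\alpha$ has a minimizer $Y_z^\alpha$ in $\mathcal S_z$. We set $\Phi_\alpha(z):=E_\alpha(Y_z^\alpha)$.

**Proposition 3.1.** *We have $Y_z^0=Y_z$ and $\Phi_0\le\Phi_\alpha(z)\le\Phi_0+C\alpha$. For $\alpha\le1$ and every $\theta\in(0,1)$,*

$$\|Y_z^\alpha-Y_z\|_V^2+\int_{\Omega\setminus G_z}|Y_z^\alpha-Y_z|\le C_\theta\,\alpha^{2\theta}. \tag{3.1}$$

*For small $\alpha$, the function $Y_z^\alpha$ solves (2.3) with some $\xi=\xi_z^\alpha$, $c=c_z^\alpha$ and $g=\ell_z^\alpha\cdot\psi_z$, and*

$$c_z^\alpha\to\mu_0,\quad\ell_z^\alpha\to0,\quad\|\xi_z^\alpha-\xi_z\|\to0,\quad\|\xi^\alpha_z\|_{L^\infty}\le C,\quad\|Y_z^\alpha-Y_z\|_{L^\infty}\le\alpha^{1/3}. \tag{3.2}$$

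*Proof.* For $y\in\mathcal S_z$, put $\phi:=y-Y_z$ and $a:=\int_{\Omega\setminus G_z}|\phi|$. Then $a\le\gamma\kappa$, and Lemma 2.2 gives

$$E_0(y)-\Phi_0=\tfrac12Q(\phi)+\int_\Omega|\xi_z||\phi|\ge\tfrac\kappa2\|\phi\|_V^2+\gamma a .$$

Since $0\le h\le2\ln2$, the first two assertions follow. For $y=Y_z^\alpha$, the left-hand side is at most $\alpha\int_\Omega(h(Y_z)-h(y))$. So (2.2) yields (3.1).

For small $\alpha$, the constraint $\|y-Y_z\|\le\rho$ is therefore inactive. Hence $Y_z^\alpha$ minimizes the convex functional $E_\alpha(y)+\frac12\|y-Y_z^\alpha\|^2$ among functions with $|y|\le1$, subject to four affine constraints. The functions $Y_z+w$, with small $w\in C_c^\infty(G_z)$, realize all nearby values of these constraints. Thus Lagrange multipliers $c_z^\alpha$ and $\ell_z^\alpha$ exist.

Lemma 2.3 and (2.4) give the first four claims in (3.2) and a uniform bound in $H^2(\Omega)$. The last claim follows from (3.1) with $\theta=9/10$ and the inequality $\|v\|_{L^\infty}^2\le C\|v\|_V\|v\|_{H^2}$. ∎

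For each small $\alpha>0$, the bound on $\xi_z^\alpha$ keeps $Y^\alpha_z$ away from $\pm1$, so $Y_z^\alpha$ is smooth in $\overline\Omega$. The constants in the next result do not depend on this separation.

**Proposition 3.2.** *For all sufficiently small $\alpha\ge0$ and all $y\in\mathcal S_z$,*

$$\|y-Y_z^\alpha\|_V^2\le C\big(E_\alpha(y)-\Phi_\alpha(z)\big). \tag{3.3}$$

*If $y$ also solves (2.3) for some $c$ and $g$, then*

$$E_\alpha(y)-\Phi_\alpha(z)+|\ell_z^\alpha|^2\le C\|g\|^2. \tag{3.4}$$

*Proof.* Put $\phi:=y-Y_z^\alpha$. Since $\phi$ is orthogonal to $1$ and to $\psi_z$,

$$E_\alpha(y)-\Phi_\alpha(z)=\tfrac12Q(\phi)+D,\qquad D:=\int_\Omega\big(\alpha h(y)-\alpha h(Y_z^\alpha)-\xi_z^\alpha\phi\big).$$

The integrand of $D$ is nonnegative. By (3.2), the set $P:=\{|\xi_z^\alpha|\ge\gamma\}$ is admissible in Lemma 2.2 for small $\alpha$. We claim that $a:=\int_P|\phi|$ satisfies

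$$D\ge a^2/\kappa. \tag{3.5}$$

Since $\|\phi\|\le2\rho$, we have $a\le\gamma\kappa/4$. For $\alpha=0$, the claim follows from $D\ge2\gamma a$.

Let $\alpha>0$. On $P$ we have $1-|Y_z^\alpha|\le\varepsilon_\alpha:=2e^{-\gamma/\alpha}$. As $h''(v)\ge1/(1-|v|)$, Taylor's formula bounds the integrand of $D$ on $P$ from below by $\alpha j(|\phi|)$, where

$$j(s):=\int_0^s\ln(1+s'/\varepsilon_\alpha)\,ds'.$$

Put $s_0:=\gamma\kappa/(4|\Omega|)$, so that $a/|\Omega|\le s_0$. Jensen's inequality and the concavity of the logarithm give

$$D\ge\alpha|\Omega|\,j\Big(\frac a{|\Omega|}\Big)\ge\frac{a^2}{2s_0|\Omega|}\;\alpha\ln\Big(1+\frac{s_0}{\varepsilon_\alpha}\Big).$$

Since $\alpha\ln(1+s_0/\varepsilon_\alpha)\to\gamma$, this proves (3.5) for small $\alpha$. Lemma 2.2 now yields $Q(\phi)+D\ge\kappa\|\phi\|_V^2$, and (3.3) follows.

Suppose that $y$ solves (2.3). Testing the difference of the two equations by $\phi$, we find

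$$(g,\phi)=Q(\phi)+D',\qquad D':=(\xi-\xi_z^\alpha,\phi)\ge D .$$

Hence $\|\phi\|_V\le\|g\|/\kappa$ and $D\le D'\le C\|g\|\,\|\phi\|$. This bounds the energy difference in (3.4).

Since $\ell_z^0=0$, it remains to estimate $\ell_z^\alpha$ for $\alpha>0$. By (3.2), there is a fixed $\varepsilon>0$ such that $|Y_z^\alpha|\le1-2\varepsilon$ on the support of $\psi_z$. Distinguishing the cases $|\phi|\le\varepsilon$ and $|\phi|>\varepsilon$, we see that on this support

$$|\xi-\xi_z^\alpha|\le C|\phi|+\varepsilon^{-1}(\xi-\xi_z^\alpha)\phi .$$

We test the difference of the equations by the components of $\psi_z$ and obtain $|\ell_z^\alpha|\le C(\|g\|+\|\phi\|+D')\le C\|g\|$. ∎

The decay rate of the tail depends exponentially on $c_z^\alpha/\alpha$. We therefore need $c_z^\alpha$ to first order.

**Lemma 3.3.** *We have $c_z^\alpha=\mu_0+\alpha\mu_1+o(\alpha)$.*

*Proof.* We take $z$ as the origin and put $\phi:=Y_z^\alpha-Y$ and $a:=\alpha^{9/10}$. Note that $a^{6/5}=o(\alpha)$. Testing the difference of the equations by $\zeta$, extended by zero, gives

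$$(c_z^\alpha-\mu_0)\int_G\zeta=\int_G\phi+\int_{\partial G}\phi\,\partial_{\mathbf n}\zeta+\int_G\xi_z^\alpha\,\zeta . \tag{3.6}$$

Since $\phi$ has zero mean, (3.1) shows that the first term on the right is $O(a^2)$.

Interpolation between $L^1$ and $L^6$ in (3.1) yields $\|\phi\|_{L^2(\Omega\setminus G)}\le Ca^{7/5}$. The function $N(R'):=\|\phi(R'\,\cdot)\|_{L^2(\mathbb S^2)}$ is $\frac12$-Hölder continuous on $[R_0/2,R+\delta]$, with constant $Ca$. Averaging over the two intervals of length $a^{2/5}$ adjacent to $[R_0,R]$, we get $N(R_0)+N(R)\le Ca^{6/5}$. So the second term on the right of (3.6) is $o(\alpha)$. Moreover, with $s(x):=\operatorname{dist}(x,\partial G)$,

$$N(|x|)^2\le C\big(a^{12/5}+a^2s(x)\big)\qquad\text{in }G.$$

Let $G':=\{x\in G:|\phi|>(1-|Y|)/2\}$. By (2.7), $s^4\le C\phi^2$ in $G'$. Therefore

$$\int_{G'}s\le Ca^{6/5}+C\int_{G\cap\{s>a^{3/5}\}}\frac{\phi^2}{s^3}\le Ca^{6/5}.$$

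As $|\zeta|\le Cs$ and $\xi_z^\alpha$ is bounded, we have $\int_{G'}\xi_z^\alpha\zeta=o(\alpha)$. Also, $\int_{G'}|h'(Y)\zeta|\le C\int_{G'}s^{1/2}\to0$.

In $G\setminus G'$, we have

$$|h'(Y_z^\alpha)-h'(Y)|\le\frac{C|\phi|}{1-|Y|}\le\frac{C|\phi|^{1/2}}{s}.$$

Hence the last term in (3.6) equals $\alpha\int_Gh'(Y)\zeta+o(\alpha)$, and (2.8) gives the assertion. ∎

## 4 Interaction between droplet and boundary

In this section $\alpha>0$ is small, and we abbreviate $y:=Y_z^\alpha$, $c:=c_z^\alpha$ and $m:=m_\alpha$.

On $(-1,-\sqrt{1-2\alpha}\,]$, the function $f_\alpha'$ increases from $-\infty$ to $1-o(1)$. So this interval contains exactly one point $b=-1+\beta$ with $f_\alpha'(b)=c$, that is,

$$\alpha\ln\frac\beta{2-\beta}=c-1+\beta .$$

Thus $\beta$ is exponentially small, and Lemma 3.3 gives

$$\beta=(2+o(1))\,e^{\mu_1-2\gamma/\alpha},\qquad k:=\sqrt{\alpha/\beta}=(1+o(1))\,m. \tag{4.1}$$

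We define an energy density and a force by

$$q:=\tfrac12|\nabla y|^2+f_\alpha(y)-f_\alpha(b)-c\,(y-b),\qquad F_z^\alpha:=\int_\Gamma q\,\mathbf n .$$

Multiplying the equation for $y$ by $X\cdot\nabla y$, where $X$ is a smooth vector field, we obtain the Rellich–Pohozaev identity

$$\int_\Gamma q\,X\cdot\mathbf n=\int_\Omega\big(q\operatorname{div}X-\nabla y\cdot DX\,\nabla y+(\ell_z^\alpha\cdot\psi_z)\,X\cdot\nabla y\big). \tag{4.2}$$

**Lemma 4.1.** *We have $|F_z^\alpha|\le C|\ell_z^\alpha|$. If the segment $z_s:=z+s(z'-z)$, $0\le s\le1$, lies in $Z_\delta$, then*

$$\Phi_\alpha(z')-\Phi_\alpha(z)=-\int_0^1F_{z_s}^\alpha\cdot(z'-z)\,ds. \tag{4.3}$$

*Proof.* Let $J_{ij}:=(\psi_{z,i},\partial_jy)$. Constant fields $X$ in (4.2) give $F_z^\alpha=J^{\mathsf T}\ell_z^\alpha$, which proves the first claim.

For $z'\in Z_\delta$ near $z$, we have $(y,\psi_{z'})=J(z'-z)+O(|z'-z|^2)$. The components of $\psi$ are orthogonal and have equal norms. By (3.2), the function

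$$y-\|\psi_1\|^{-2}\,(y,\psi_{z'})\cdot\psi_{z'}$$

therefore belongs to $\mathcal S_{z'}$. It differs from $y$ only where $y$ is uniformly away from $\pm1$. Expanding its energy, we find

$$\Phi_\alpha(z')\le\Phi_\alpha(z)-F_z^\alpha\cdot(z'-z)+C|z'-z|^2 .$$

Exchanging $z$ and $z'$ shows that $\Phi_\alpha$ is locally Lipschitz continuous. The same inequality identifies the derivative of $s\mapsto\Phi_\alpha(z_s)$ at each interior point of differentiability, and (4.3) follows. ∎

**Proposition 4.2.** *We have $q\ge0$ on $\Gamma$. Uniformly in $z\in Z_\delta$ and $s\ge d(z)$,*

$$\int_\Gamma q\ge e^{-(2d(z)+o(1))m},\qquad\int_{\Gamma\setminus B_{R+s}(z)}q\le e^{-(2s-o(1))m}. \tag{4.4}$$

*In particular, $|F_z^\alpha|\le e^{-(2d(z)-o(1))m}$.*

*Proof.* Again $z$ is the origin. Fix $\varepsilon\in(0,\delta/5)$, and put $R_1:=R-\varepsilon$ and $R_2:=R+d(z)+\varepsilon$. We take $\varepsilon<1$ so small that $\operatorname{supp}\psi\subset B_{R_1}$, that $Y\le-1/2$ outside $B_{R_1}$, and that

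$$x\cdot\mathbf n(x)\ge0\qquad\text{on }\Gamma\cap B_{R_2}. \tag{4.5}$$

The last condition can be met uniformly in $z$ by compactness, since $\mathbf n(x)=x/|x|$ at the points of $\Gamma$ nearest to the origin.

Let $v:=(y-b)/\beta$. For small $\alpha$, we have $y<0$ in $\Omega\setminus B_{R_1}$. There the equation $\Delta y=f_\alpha'(y)-f_\alpha'(b)$ takes the form

$$\Delta v=k^2\ln(1+v)-a(x)\,v,\qquad0\le a(x)\le1. \tag{4.6}$$

By (3.2), $v\ge1$ on $\partial B_{R_1}$. Since $f_\alpha'(y)<f_\alpha'(b)$ wherever $y<b$, testing by the negative part of $v$ shows that $v\ge0$ in $\Omega\setminus B_{R_1}$.

*Step 1: smallness of $v$.* Suppose that $v\le M$ in $\Omega\setminus B_{R'}$, where $R\le R'\le R+2\varepsilon$. By (4.6) and concavity, in this set

$$\Delta v\ge k_M^2v,\qquad k_M^2:=k^2\,\frac{\ln(1+M)}M-1 .$$

If $k_M^2>0$, comparison with radial solutions in balls of radius $\varepsilon$ gives

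$$v\le M\,\frac{k_M\varepsilon}{\sinh(k_M\varepsilon)}\qquad\text{on }\partial B_{R'+\varepsilon}.$$

By the maximum principle and the Neumann condition, this bound extends to $\Omega\setminus B_{R'+\varepsilon}$.

By (3.2), we may start with $R'=R$ and $M=\alpha^{1/3}/\beta$. Then $k_M^2\ge\gamma\alpha^{-1/3}$ by (4.1). Hence $v\le\alpha^4/\beta$ outside $B_{R+\varepsilon}$, for small $\alpha$. With $M=\alpha^4/\beta$, we have $k_M^2\ge\gamma\alpha^{-4}$. Since $\ln(1/\beta)=O(1/\alpha)$, a second application gives $v\le\alpha$ outside $B_{R+2\varepsilon}$.

Moreover, $f_\alpha''=(1+o(1))m^2$ on $[b,b+\alpha\beta]$. We conclude that in $\Omega\setminus B_{R+2\varepsilon}$,

$$\Delta v\ge(1-o(1))\,m^2v,\qquad q=\tfrac12\beta^2\big(|\nabla v|^2+(1+o(1))\,m^2v^2\big)\ge0. \tag{4.7}$$

*Step 2: upper bound.* We use an exponential weight in the manner of Agmon [1]. Let

$$\eta:=\eta_0\exp\big((1-\varepsilon)\,m\,(|x|-R-3\varepsilon)^+\big),$$

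where the cutoff $\eta_0$ vanishes in $B_{R+2\varepsilon}$ and equals one outside $B_{R+3\varepsilon}$. Testing the first inequality in (4.7) by $\eta^2v$ yields

$$\|\nabla(\eta v)\|^2+(1-o(1))\,m^2\|\eta v\|^2\le\|v\nabla\eta\|^2\le C_\varepsilon+(1-\varepsilon)^2m^2\|\eta v\|^2 .$$

Hence $\int_{\Omega\setminus B_{R+3\varepsilon}}\eta^2q\le C_\varepsilon$.

In (4.2), let $X$ be a smooth extension of $\mathbf n$, multiplied by a cutoff that vanishes in $B_{R+s-\varepsilon}$ and equals one outside $B_{R+s}$. Then

$$\int_{\Gamma\setminus B_{R+s}}q\le C_\varepsilon\int_{\Omega\setminus B_{R+s-\varepsilon}}q\le C_\varepsilon\,e^{-2(1-\varepsilon)(s-4\varepsilon)m}.$$

Only $s\le\operatorname{diam}\Omega$ matters, and $\varepsilon$ is arbitrarily small. This proves the second estimate in (4.4).

*Step 3: lower bound.* By (4.6), $\Delta v\le k^2v$ in $\Omega\setminus B_{R_1}$. The function

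$$\underline v(x):=\frac{R_1}{|x|}\,e^{-k(R_2-R_1)}\sinh\big(k(R_2-|x|)\big)$$

solves $\Delta\underline v=k^2\underline v$. It is at most one on $\partial B_{R_1}$ and nonpositive outside $B_{R_2}$. By (4.5), $\partial_{\mathbf n}\underline v\le0$ on $\Gamma\cap B_{R_2}$. Testing by $(\underline v-v)^+$, we obtain $v\ge\underline v$.

Consequently, $v\ge C^{-1}e^{-k(d(z)+2\varepsilon)}$ on $\Gamma\cap B_{R_2-\varepsilon/2}$. This set has area at least $\varepsilon^2/C$. Since $\ln\beta=o(m)$, the first estimate in (4.4) follows from (4.7) and (4.1). ∎

**Corollary 4.3.** *Let $K\subset Z_\delta$ be compact. Suppose that there are $z_*\in Z_\delta$ and $c_0>0$ with*

$$d\big(z+s(z_*-z)\big)\ge d(z)+c_0s\qquad\text{for all }z\in K,\ s\in[0,1]. \tag{4.8}$$

*Then, uniformly in $z\in K$,*

$$|F_z^\alpha|=e^{-(2d(z)+o(1))m},\qquad\Phi_\alpha(z_*)-\Phi_\alpha(z)=e^{-(2d(z)+o(1))m}. \tag{4.9}$$

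*Proof.* Write $z_s:=z+s(z_*-z)$. If $x\in\Gamma$ is nearest to $z\in K$, then (4.8) gives $|x-z_s|\ge|x-z|+c_0s$. Hence $\mathbf n(x)\cdot(z_*-z)\le-c_0$. By compactness, there is $s_0\in(0,1)$ such that $\mathbf n(x)\cdot(z_*-z)\le-c_0/2$ whenever

$$z\in K,\qquad0\le s\le s_0,\qquad x\in\Gamma,\qquad|x-z_s|\le R+d(z_s)+s_0 .$$

By (4.4), applied at $z_s$, the rest of $\Gamma$ carries a vanishing fraction of $\int_\Gamma q$. Therefore

$$-F_{z_s}^\alpha\cdot(z_*-z)=e^{-(2d(z_s)+o(1))m}\qquad\text{for }0\le s\le s_0 .$$

The case $s=0$, together with Proposition 4.2, gives the first claim.

Since $d(z)\le d(z_s)\le d(z)+Cs$, the interval $[0,s_0]$ contributes $e^{-(2d(z)+o(1))m}$ to (4.3). By (4.8), the contribution of $[s_0,1]$ has modulus at most $e^{-(2d(z)+2c_0s_0-o(1))m}$, which is negligible. ∎

## 5 Long-time error estimate and breakdown time

We first assign a center to every state near a droplet. The derivative of $z\mapsto(Y_{z'},\psi_z)$ at $z=z'$ is minus the identity, and $\|Y_z-Y_{z'}\|$ is comparable to $|z-z'|$ on $Z_\delta$. For small $\rho_1>0$, consider the set

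$$\mathcal N:=\{y\in\mathcal K:\ \|y-Y_{z'}\|<\rho_1\text{ for some }z'\in Z_{2\delta}\}.$$

The implicit function theorem provides a map $\mathsf z:\mathcal N\to Z_\delta$, continuous in the topology of $H$, such that

$$y\in\mathcal S_{\mathsf z(y)},\qquad|\mathsf z(y)-z'|\le C\|y-Y_{z'}\|$$

for all such $y$ and $z'$. Whenever $y^\alpha(t)\in\mathcal N$, we write $z(t):=\mathsf z(y^\alpha(t))$.

By (2.6), (3.4) and Lemma 4.1, there is $\nu>0$ such that, for small $\alpha\ge0$ and a.e. such $t>T$,

$$-\frac d{dt}E_\alpha(y^\alpha)=|\partial_ty^\alpha|_*^2\ge2\nu\Big(E_\alpha(y^\alpha)-\Phi_\alpha(z(t))+|F^\alpha_{z(t)}|^2\Big). \tag{5.1}$$

Here $F^0_z:=0$.

**Lemma 5.1.** *Let $z_0\in Z_{2\delta}$ and $0<\varepsilon<\delta$, and let $\omega_\alpha$ be the oscillation of $\Phi_\alpha$ on $\overline{B_\varepsilon(z_0)}$. There is $\eta\in(0,1)$ with the following property, for all small $\alpha\ge0$. If $t_0\ge T$ and*

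$$y^\alpha(t_0)\in\mathcal K,\qquad\|y^\alpha(t_0)-Y_{z_0}\|\le\eta,\qquad E_\alpha(y^\alpha(t_0))\le\Phi_0+\eta, \tag{5.2}$$

*then, whenever $t_0\le t\le t'$ and $\omega_\alpha t'\le\eta$, we have $y^\alpha(t')\in\mathcal N$, $z(t')\in B_\varepsilon(z_0)$, and*

$$|y^\alpha(t')-y^\alpha(t)|_*\le\sqrt{2\eta/\nu}\;e^{-\nu(t-t_0)}+\sqrt{\omega_\alpha t'}. \tag{5.3}$$

*Proof.* Choose $\varepsilon_1>0$ such that every $y\in\mathcal K$ with $\|y-Y_{z_0}\|\le\varepsilon_1$ lies in $\mathcal N$ and has its center in $B_\varepsilon(z_0)$. Consider the maximal interval starting at $t_0$ on which $y^\alpha$ satisfies this bound, and put

$$\mathcal E(t):=E_\alpha(y^\alpha(t))-\max_{\overline{B_\varepsilon(z_0)}}\Phi_\alpha .$$

This function is nonincreasing, with $-\omega_\alpha\le\mathcal E\le\eta$. By (5.1), $\mathcal E(t)\le\eta\,e^{-2\nu(t-t_0)}$.

While $\mathcal E>0$, (5.1) also gives $|\partial_ty^\alpha|_*\le-\sqrt{2/\nu}\,(\sqrt{\mathcal E})'$. Over the remaining times, the integral of $|\partial_ty^\alpha|_*^2$ is at most $\omega_\alpha$. Integration and the Cauchy–Schwarz inequality yield (5.3) on the maximal interval.

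The energy bounds $y^\alpha$ in $V$. If $\eta<\varepsilon_1/2$ is small enough, then (2.1) and (5.3) give $\|y^\alpha(t')-y^\alpha(t_0)\|<\varepsilon_1/2$ as long as $\omega_\alpha t'\le\eta$. So the maximal interval contains all such times. ∎

**Corollary 5.2.** *Assume (A1)–(A3) with $u=0$, and let $d(z)>0$ and $\varepsilon>0$. If $y_0\in\mathcal K$ is sufficiently close to $Y_z$ in $V$, then $y^0(t)$ converges in $H$, as $t\to\infty$, to a droplet $Y_{z_0}$ with $|z_0-z|\le\varepsilon$.*

*Proof.* We may assume that $\varepsilon<\delta<d(z)/2$. Apply Lemma 5.1 at the center $z$, with $\alpha=0$ and $t_0=T=0$. Since $\omega_0=0$, (5.3) and (2.1) show that $y^0(t)$ converges in $H$. Since $\mathcal E(t)\to0$, the limit is a droplet by (3.3). ∎

In view of this result, we make the following assumption.

**(A4)** For some $R_0>0$ and some $z_0$ with $d_0:=d(z_0)>0$, we have $y^0(t)\to Y_{z_0}$ in $H$ as $t\to\infty$.

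We take $2\delta<d_0$. By conservation of mass, all $y^\alpha(t)$ lie in $\mathcal K$. By (2.6), the function $g$ associated with $y^0$ belongs to $L^2(T,\infty;H)$. Lemma 2.3, applied along times $t_n\to\infty$ with $g(t_n)\to0$, then shows that $E_0(y^0(t))$ decreases to $\Phi_0$.

**Lemma 5.3.** *Assume (A1)–(A4), and let $w:=y^\alpha-y^0$. For all $\theta\in(0,1)$ and $N>0$, and all sufficiently small $\alpha>0$,*

$$|w(t)|_*^2+\int_0^t\|w\|_V^2\le\alpha^{2\theta}\qquad\text{for }0\le t\le N\ln(1/\alpha).$$

*Proof.* Choose $\theta'\in(\theta,1)$ and $\varepsilon>0$ with $\theta'-\varepsilon N>\theta$. Let $\kappa'$ be the constant of Lemma 2.2 for $p=\varepsilon|\cdot|_*^2$. Let $\xi$ denote the multiplier belonging to $y^0$. We test the difference of the equations (2.3), (2.5) by $w$. Since $-\xi w=|\xi||w|$ and $h$ is convex,

$$\frac12\frac d{dt}|w|_*^2+Q(w)+\int_\Omega|\xi||w|\le\alpha\int_\Omega\big(h(y^0)-h(y^\alpha)\big). \tag{5.4}$$

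By Lemma 2.3 with $\alpha_n=0$, the set $P:=\{|\xi(t)|\ge\gamma\}$ is admissible in Lemma 2.2 as soon as $\|g(t)\|$ and $\|y^0(t)-Y_{z_0}\|$ are small. This holds for all $t$ outside a set $\Sigma$ of finite measure, which does not depend on $\alpha$.

Let $t\notin\Sigma$. If $\int_P|w|\le\gamma\kappa'$, then Lemma 2.2 gives

$$Q(w)+\int_\Omega|\xi||w|\ge\kappa'\|w\|_V^2-\varepsilon|w|_*^2 .$$

Otherwise $\|w\|_V\ge\gamma\kappa'|\Omega|^{-1/2}$. The same inequality then follows from (2.1), provided that $|w|_*$ does not exceed a suitable fixed $\varepsilon_2>0$.

For $t\in\Sigma$ we use (2.1) directly. With (2.2) and (5.4), we conclude that

$$\frac d{dt}|w|_*^2+\kappa'\|w\|_V^2\le2(\varepsilon+C_0\mathbf 1_\Sigma)\,|w|_*^2+C\alpha^{2\theta'}$$

as long as $|w|_*\le\varepsilon_2$. Gronwall's lemma bounds the quantity in the statement by $C\alpha^{2\theta'}e^{2\varepsilon t}\le C\alpha^{2(\theta'-\varepsilon N)}$. For small $\alpha$, this is less than both $\alpha^{2\theta}$ and $\varepsilon_2^2$. By continuity, the bound therefore holds on the whole interval. ∎

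**Theorem 5.4.** *Assume (A1)–(A4), and let $\theta\in(0,1)$ and $d_1\in(0,d_0)$. Then, for all sufficiently small $\alpha>0$,*

$$|y^\alpha(t)-y^0(t)|_*\le\alpha^\theta\qquad\text{for }0\le t\le\exp(2d_1m_\alpha).$$

*Proof.* Choose $\varepsilon\in(0,\delta)$ with $2d_1\le2d_0-4\varepsilon$. By Lemma 4.1 and Proposition 4.2, $\omega_\alpha\le e^{-(2d_0-3\varepsilon)m_\alpha}$ for small $\alpha$. Hence $\omega_\alpha t\le e^{-\varepsilon m_\alpha}$ in the stated time range.

Let $\eta$ be as in Lemma 5.1. Fix $\bar t\ge T$ such that $y^0$ satisfies (5.2), with $\eta/2$ in place of $\eta$, at all times $t_0\ge\bar t$. By Lemma 5.3, there are times $t_0=t_0(\alpha)\in[\bar t,\bar t+1]$ with $\|w(t_0)\|_V\to0$. For small $\alpha$, both $y^\alpha$ and $y^0$ therefore satisfy (5.2) at $t_0$.

Put $t_1:=t_0+\nu^{-1}\ln(1/\alpha)$. Applying (5.3) to both solutions, we get

$$|w(t)|_*\le|w(t_1)|_*+C\alpha+e^{-\varepsilon m_\alpha/2}\qquad\text{for }t_1\le t\le\exp(2d_1m_\alpha).$$

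It remains to apply Lemma 5.3 on $[0,t_1]$, with an exponent larger than $\theta$. ∎

For the droplet to move, the forces from different parts of the wall must not cancel. This leads to our last assumption.

**(A5)** There is a unit vector $\mathbf e$ such that $\mathbf e\cdot\mathbf n(x)<0$ for every point $x\in\Gamma$ nearest to $z_0$.

This is the usual meaning of the statement that $z_0$ is not a critical point of the distance to $\Gamma$. The condition is open. It holds whenever the nearest point is unique, and thus for almost every $z_0$.

For $\eta>0$, we define the breakdown time

$$T_\alpha(\eta):=\inf\{t\ge0:\ |y^\alpha(t)-y^0(t)|_*\ge\eta\}.$$

**Theorem 5.5.** *Assume (A1)–(A5). Then the following statements hold.*

*(i) There is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0)$, the time $T_\alpha(\eta)$ is finite for small $\alpha$, and*

$$\ln T_\alpha(\eta)=(1+o(1))\;d_0\sqrt{2\alpha}\,\exp\Big(\frac\gamma\alpha-\frac{\mu_1}2\Big)\qquad\text{as }\alpha\searrow0 .$$

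*(ii) If $\Omega$ is convex, then for every $d_1\in(0,d_0)$ and small $\alpha$ there are times $t_\alpha$ and centers $z_\alpha$ such that*

$$d(z_\alpha)=d_1,\qquad\|y^\alpha(t_\alpha)-Y_{z_\alpha}\|_V\to0,\qquad\ln t_\alpha=(2d_0+o(1))\,m_\alpha .$$

*Proof.* We write $m:=m_\alpha$.

*Step 1: geometry.* We choose an open set $U\ni z_0$ with $\overline U\subset Z_{2\delta}$, a number $\varepsilon_0>0$ and a point $z_*$, such that (4.8) holds for

$$K:=\overline U\cap\{d\le d_0+\varepsilon_0\}.$$

For (i), (A5) and compactness provide $\varepsilon_1,a\in(0,1)$ with the following properties. The ball $\overline{B_{\varepsilon_1}(z_0)}$ lies in $Z_{2\delta}$, and $\mathbf e\cdot\mathbf n(x)\le-a$ for every $x\in\Gamma$ that is nearest to some point of this ball. Put

$$z_*:=z_0+\varepsilon_1\mathbf e,\qquad\varepsilon_0:=a\varepsilon_1/2,\qquad U:=B_{\varepsilon_0}(z_0).$$

Let $z\in\overline U$ and $z_s:=z+s(z_*-z)$. For a.e. $s$, the derivative of $d(z_s)$ equals $-\mathbf n(x)\cdot(z_*-z)$, where $x$ is nearest to $z_s$. This is at least $\varepsilon_0$, which proves (4.8).

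For (ii), we take $2\delta=d_1$ and $U:=\{d>d_1\}$, and we let $z_*$ maximize $d$. By (A5), $d(z_*)>d_0$. Since $d$ is concave in $\Omega$, any $\varepsilon_0\in(0,d(z_*)-d_0)$ will do.

*Step 2: the energy after relaxation.* Put $t_2:=e^{d_0m}$ and

$$\Theta(t):=\Phi_\alpha(z_*)-E_\alpha(y^\alpha(t)).$$

By Theorem 5.4, (A4), (2.1) and the energy bound in (5.2), we have $y^\alpha(t)\to Y_{z_0}$ in $H$, uniformly on $[t_2/2,t_2]$. So $z(t)\to z_0$ uniformly there. By (4.9), the maximum $\bar\Phi$ of $\Phi_\alpha(z(t))$ over this interval equals $\Phi_\alpha(z_*)-e^{-(2d_0+o(1))m}$.

By (5.1), $E_\alpha(y^\alpha(t_2))\le\bar\Phi+Ce^{-\nu t_2}$. Therefore

$$\Theta(t)\ge\Theta(t_2)\ge e^{-(2d_0+o(1))m}\qquad\text{for all }t\ge t_2. \tag{5.5}$$

*Step 3: the drift.* Let $[t_2,t_\alpha)$ be the maximal interval on which $y^\alpha(t)\in\mathcal N$ and $z(t)\in U$. On this interval, $E_\alpha(y^\alpha)\le\Phi_\alpha(z_*)\le\Phi_0+C\alpha$. Hence (3.1) and (3.3) give

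$$\|y^\alpha(t)-Y_{z(t)}\|_V\le C\alpha^{1/2}. \tag{5.6}$$

If $t_\alpha$ is finite, it follows that $y^\alpha(t_\alpha)\in\mathcal N$, that $z_\alpha:=z(t_\alpha)\in\partial U$, and that (5.6) also holds at $t_\alpha$.

As long as $z(t)\in K$, minimality on $\mathcal S_{z(t)}$ and (4.9) yield

$$\Theta(t)\le\Phi_\alpha(z_*)-\Phi_\alpha(z(t))=e^{-(2d(z(t))+o(1))m}. \tag{5.7}$$

Comparison with (5.5) shows that $d(z(t))\le d_0+o(1)$. By continuity, $z(t)$ thus remains in $K$ on all of $[t_2,t_\alpha)$.

Now (5.1), (4.9) and (5.7) give, uniformly on this interval,

$$\Theta'\ge2\nu\,|F_{z(t)}^\alpha|^2\ge e^{-o(m)}\,\Theta^2 .$$

Integrating this inequality and using (5.5), we arrive at

$$t_\alpha\le t_2+\frac{e^{o(m)}}{\Theta(t_2)}\le e^{(2d_0+o(1))m}.$$

*Step 4: conclusion.* Let $\eta_0:=\min_{z\in\partial U}|Y_z-Y_{z_0}|_*>0$. By (5.6) and (A4),

$$|y^\alpha(t_\alpha)-y^0(t_\alpha)|_*\ge\eta_0-o(1).$$

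So $T_\alpha(\eta)\le t_\alpha$ for $\eta<\eta_0$ and small $\alpha$. On the other hand, Theorem 5.4 gives $\ln T_\alpha(\eta)\ge(2d_0-o(1))m$. In view of (1.4), both assertions follow. ∎

**Remark 5.6.** Assumption (A5) cannot be omitted. Let $\Omega$ be a ball centered at $z_0$, let $A=B$ and $u=0$, and let $y_0$ be radial and satisfy (A4). By uniqueness, $y^\alpha$ is radial, so $z(t)=z_0$ as long as $y^\alpha(t)$ is near $Y_{z_0}$. The proof of Lemma 5.1 then works with $\Phi_\alpha(z_0)$ in place of the maximum and with $\omega_\alpha$ replaced by zero. In this case the estimate of Theorem 5.4 holds for all $t\ge0$.

Finally, we show that the picture changes if the exponent in (A2) is lowered. The proof uses the convexity argument of Casten and Holland [11]. For smooth nonlinearities, that argument was carried over to a fractional Neumann problem in [15].

**Proposition 5.7.** *Let $\Omega$ be convex, let $B$ be the Neumann Laplacian, and let $0<\sigma<1/2$. Suppose that $y\in D(B^\sigma)$ is nonconstant, satisfies $|y|\le1$, and equals $-1$ near $\Gamma$. Then there are arbitrarily small translations of $y$ that strictly decrease $\frac12\|B^\sigma y\|^2+\int_\Omega f_0(y)$.*

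*Proof.* Put $v:=y+1\ge0$, extended by zero, and $v_z:=v(\cdot-z)$. Small translations preserve the mean and the potential term. By the spectral theorem,

$$\|B^\sigma v_z\|^2=\frac{\sin2\pi\sigma}\pi\int_0^\infty s^{2\sigma-1}\big(\|v\|^2-s\,\Psi_s(z)\big)\,ds,\qquad\Psi_s(z):=\big((B+s)^{-1}v_z,v_z\big),$$

and the integrand is nonnegative. It suffices to show that $\Delta\Psi_s>0$ for each $s>0$, in a fixed ball around $z=0$. Averaging over small spheres then gives the claim.

The kernel of $(B+s)^{-1}$ is the sum of the whole-space kernel and a smooth kernel on $\Omega\times\Omega$ that solves $\Delta k=sk$ in each variable. The first contributes a constant to $\Psi_s$. By the mean value property, radial mollification of $v$ multiplies the contribution of the second by a positive constant. We may therefore assume that $v$ is smooth.

Let $w:=(B+s)^{-1}v_z$. Then

$$\tfrac12\Delta\Psi_s(z)=\sum_i\big((B+s)^{-1}\partial_iv_z,\partial_iv_z\big)-(\nabla v_z,\nabla w).$$

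We insert $f=\partial_iv_z$ and $\phi=\partial_iw$ in the formula

$$\big((B+s)^{-1}f,f\big)=\max_{\phi\in V}\big\{2(f,\phi)-\|\nabla\phi\|^2-s\|\phi\|^2\big\}.$$

Since $(\nabla v_z,\nabla w)=\|\Delta w\|^2+s\|\nabla w\|^2$, we obtain

$$\tfrac12\Delta\Psi_s(z)\ge\|\Delta w\|^2-\|D^2w\|^2=\int_\Gamma\mathrm{II}(\nabla w,\nabla w)\ge0 .$$

The equality is [17, Thm. 3.1.1.1], and $\mathrm{II}\ge0$ is the second fundamental form of $\Gamma$.

Suppose that $\Delta\Psi_s(z)=0$. Then each $\partial_iw$ is the maximizer, so $\partial_{\mathbf n}\nabla w=0$ on $\Gamma$. In addition, $\nabla w=0$ on the nonempty open part of $\Gamma$ where $\mathrm{II}$ is positive definite. On that part $D^2w=0$, and hence $sw=\Delta w=0$. Since $w>0$ in $\Omega$ and $\partial_{\mathbf n}w=0$, this contradicts Hopf's lemma. ∎
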